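\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}_0}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\target}{\bar{\boldsymbol{\alpha}}}
\newcommand{\est}{\widehat{\boldsymbol{\alpha}}}

\title{A Short Proof for Inference in Difference-in-Differences with Few Treated Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only a handful of units are treated, the error of a Difference-in-Differences (DID) estimator does not vanish, but its distribution can be learned from the controls. Alvarez and Ferman (2023) show that resampling rescaled control residuals estimates this distribution uniformly, under staggered adoption, heteroskedasticity and a vector-valued target. We give a short proof under the same assumptions. We fix the sample before taking limits, so that the resampled terms are exactly independent. One inequality and Slutsky's lemma then handle each term.
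\end{abstract}

\section{Introduction}

With a fixed number of treated units, the shocks of those units never average out of a DID estimator, so normal critical values are in general wrong. \citet{CT} take critical values from the residuals of the controls instead, and \citet{FP} rescale these residuals to allow for heteroskedasticity. \citet[henceforth AF]{AF} extend the approach to staggered adoption and uniform confidence bands. See \citet{AFW} for a survey.

The main result of AF, their Proposition 2, is that the resampling distribution is uniformly consistent. Theirs is the only proof we know at this level of generality. It works under the joint law of the sample and the resampled indices. First, it compares a resampled draw with an infeasible one, using a perturbation bound for matrix inverses, an average of the resulting errors and a conditional Markov inequality. Under the joint law the resampled terms are dependent, and a limit for one draw does not determine the limit of its conditional distribution. The proof therefore introduces a second resample, discards coinciding indices, and applies the criterion of \citet{Hoeffding} \citep[Theorem 15.2.3]{LR}.

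In this note, we avoid those steps by fixing the sample first. The randomness of the sample is used once, in two laws of large numbers. After that, the resampled terms are exactly independent, even though they are built from the same controls and from estimated parameters. It is enough to study one treated unit, for which the estimation error is a deterministic null sequence times a tight random variable. The same reasoning gives the coverage of AF's confidence bands.

The method and the results are due to AF, and we keep from their proof the comparison of normalized residuals with true errors and the final passage to uniform convergence. Arguing along a fixed sample path is classical in bootstrap theory \citep{BF,Freedman}, and so is deriving weak convergence of an empirical distribution from countably many laws of large numbers \citep{Varadarajan}. Studying one residual distribution at a time is in the spirit of \citet[Proposition 2]{CT}, who assume iid errors with a bounded density, and of \citet[Proposition 4.1]{AFspatial}, who consider a single scalar residual distribution. Our contribution is to show that these devices reduce the general result to a few lines.

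\section{Setting}

We use the model of AF. Units $j=1,\ldots,N_1$ are treated after dates $t_j^*$. The $N_0$ units in $\I=\{N_1+1,\ldots,N\}$ are never treated. Stacking the $T$ periods, the outcomes of unit $i$ are
\begin{equation}\label{model}
\mathbf{Y}_i=\theta_i\mathbf{1}+\boldsymbol{\gamma}+\boldsymbol{\alpha}_i+\boldsymbol{\eta}_i ,
\end{equation}
with unit effect $\theta_i$, time effects $\boldsymbol{\gamma}$ and errors $\boldsymbol{\eta}_i$. The treatment effects $\boldsymbol{\alpha}_i$ are nonrandom and are zero in untreated periods. Each unit also has nonrandom covariates $Z_i$.

\begin{assumption}[Sampling]\label{a1}
The data are $(\mathbf{Y}_i,Z_i)_{i\le N}$, generated by \eqref{model}. The vectors $\boldsymbol{\eta}_1,\ldots,\boldsymbol{\eta}_N$ are independent and square integrable.
\end{assumption}

Limits are taken as $N_0\to\infty$, with $T$, $N_1$ and the specification of the treated units held fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms. Inequalities between vectors are coordinatewise.

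\section{Estimator}

For each treated unit $j$, a fixed matrix $A_j$ forms contrasts between periods and a fixed matrix $B_j$ aggregates them, so that $B_jA_j$ is $K\times T$. With $\bar{\mathbf{Y}}$ the average of $\mathbf{Y}_i$ over $\I$, the target and its estimator are
\[
\target=\sum_{j=1}^{N_1}B_jA_j\boldsymbol{\alpha}_j,
\qquad
\est=\sum_{j=1}^{N_1}B_jA_j(\mathbf{Y}_j-\bar{\mathbf{Y}}).
\]
Put $U_{i,j}=B_jA_j\boldsymbol{\eta}_i$ and $\bar U_j=N_0^{-1}\sum_{i\in\I}U_{i,j}$.

\begin{assumption}[Parallel trends]\label{a2}
For all $j\le N_1$ and $i\in\I$, $B_jA_j\mathbf{1}=0$ and $\E[U_{i,j}]=\E[U_{j,j}]$.
\end{assumption}

The unit and time effects cancel, which leaves
\begin{equation}\label{error}
\est-\target=e-\sum_{j=1}^{N_1}\bar U_j,
\qquad\text{where}\quad e=\sum_{j=1}^{N_1}U_{j,j}.
\end{equation}
The object to be estimated is the distribution function $F$ of $e$.

\section{Inference method}

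The controls are informative about $F$ through a model for the heteroskedasticity.

\begin{assumption}[Scale model]\label{a3}
For all $j\le N_1$ and $i\in\{j\}\cup\I$,
\[
U_{i,j}=H_{i,j}\,\xi_{i,j},\qquad H_{i,j}=H_j(Z_i;\delta_j),
\]
where the function $H_j$ is known, $\delta_j$ is unknown, and $H_{i,j}$ is a symmetric positive definite $K\times K$ matrix. The vector $\xi_{i,j}$ has mean zero and the same law as $\xi_{j,j}$. The distribution function $F$ is continuous.
\end{assumption}

AF phrase the last requirement as $\xi_{j,j}$ having a ``continuous distribution'', and use it only through the continuity of $F$; see Remark \ref{r:cont}.

Given estimators $\hat\delta_j$, let $\hat H_{i,j}=H_j(Z_i;\hat\delta_j)$. The procedure of AF is as follows.
\begin{enumerate}
\item For $j\le N_1$ and $i\in\I$, form the normalized residual\footnote{If $\hat H_{i,j}$ is singular, set $\widetilde W_i(j)=0$. The choice plays no role.}
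\[
\widetilde W_i(j)=\hat H_{i,j}^{-1}B_jA_j(\mathbf{Y}_i-\bar{\mathbf{Y}})
=\hat H_{i,j}^{-1}(H_{i,j}\xi_{i,j}-\bar U_j).
\]
\item Draw $i_1,\ldots,i_{N_1}$ uniformly from $\I$, independently of each other and of the sample, and compute
\[
\hat e=\sum_{j=1}^{N_1}\hat H_{j,j}\widetilde W_{i_j}(j).
\]
\item Repeat step 2 independently to obtain $\hat e_1,\ldots,\hat e_B$.
\end{enumerate}
Given the sample, $\hat e$ has distribution function
\[
\hat F(c)=\frac{1}{N_0^{N_1}}\sum_{i_1,\ldots,i_{N_1}\in\I}
\mathbf{1}\Big\{\sum_{j=1}^{N_1}\hat H_{j,j}\widetilde W_{i_j}(j)\le c\Big\}.
\]

\begin{proposition}[AF, Proposition 2]\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that, for each $j\le N_1$,\footnote{In (i), AF print $N_0$ as the last index. We read it as $N$, as their proof does.}
\begin{enumerate}
\item[(i)] $\max_{i\in\{j\}\cup\I}\|\hat H_{i,j}-H_{i,j}\|\pto0$;
\item[(ii)] $\lambda_{\min}(H_{i,j})\ge\underline h$ for $i\in\I$ and $\|H_{i,j}\|\le\overline h$ for $i\in\{j\}\cup\I$, where $0<\underline h\le\overline h<\infty$ do not depend on $N_0$.
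\end{enumerate}
Then $\sup_{c\in\mathbb{R}^K}|\hat F(c)-F(c)|\pto0$.
\end{proposition}
\begin{proof}
See Appendix \ref{p:main}.
\end{proof}

\begin{remark}\label{r:cont}
A distribution function is continuous exactly when its marginals have no atoms. Hence $F$ is continuous if some $\xi_{j,j}$ gives no mass to any hyperplane, since every coordinate of $e$ then has an independent atomless summand. This covers every law with a density and, for $K=1$, every atomless law.

For $K\ge2$, AF's phrase cannot mean merely that $\xi_{j,j}$ has a continuous distribution function, because the conclusion would then be false. Take $N_1=1$ and $\hat H_{i,1}=H_{i,1}=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and let the coordinates of $U_{i,1}$ be a fair random sign and an independent standard normal. Both coordinates of $\xi_{i,1}$ are atomless. The first marginal of $F$ jumps by $1/2$ at $1$. For odd $N_0$ the signs have nonzero average, so the first marginal of $\hat F$ has no jump there, and $\sup|\hat F-F|\ge1/4$.
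\end{remark}

\begin{remark}
In event studies, some coordinates of $U_{i,j}$ may be identically zero. As in AF's Remark 1, one then imposes the scale model on the other coordinates and pads the $j$th resampled term with zeros. Padding is a fixed linear map and preserves convergence in distribution, so our proof still applies. A coordinate that is zero for every $j$ multiplies $F$ and $\hat F$ by the same indicator, and is dropped before continuity is imposed.
\end{remark}

\begin{remark}
The proof uses the independence of the controls, the second moments and the bound $\overline h$ only to obtain the limits \eqref{lln} below. Proposition \ref{main} thus extends to dependent controls whenever those limits hold and the treated units remain mutually independent.
\end{remark}

We turn to confidence bands. Fix $\tau\in(0,1)$ and positive scales $\hat\iota_1,\ldots,\hat\iota_K$, which may depend on the sample and the draws. Let $\hat q$ be a $1-\tau$ empirical quantile of $\max_s|\hat e_{b,s}|/\hat\iota_s$, $b=1,\ldots,B$, and set
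\[
\mathcal C=\prod_{s=1}^K\big[\est_s-\hat\iota_s\hat q,\ \est_s+\hat\iota_s\hat q\big].
\]

\begin{corollary}[AF, Corollary 1]\label{cor}
Under the conditions of Proposition \ref{main}, let $N_0,B\to\infty$. If $\hat\iota_s\pto\iota_s$ for constants $\iota_s>0$, then $\mathbb{P}[\target\in\mathcal C]\to1-\tau$. Moreover, the sample variance $\hat\sigma_s^2$ of $\hat e_{1,s},\ldots,\hat e_{B,s}$ converges in probability to $\mathbb{V}[e_s]>0$, so one may take $\hat\iota_s=\hat\sigma_s$.
\end{corollary}
\begin{proof}
See Appendix \ref{p:cor}.
\end{proof}

\appendix
\section{Proofs of main results}

Besides the law of large numbers, Slutsky's lemma and the continuous mapping theorem, we use three textbook facts.
\begin{enumerate}
\item[(a)] $X_n\pto0$ if and only if every subsequence has a further subsequence along which $X_n\to0$ almost surely \citep[Theorem 20.5]{B95}. A single further subsequence serves countably many sequences $X_{n,k}\pto0$, as one sees from $\sum_k2^{-k}\min\{1,|X_{n,k}|\}$.
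\item[(b)] If a fixed number of independent random vectors each converge in distribution, their sum converges in distribution to the convolution of the limits \citep[Theorems 2.7 and 2.8]{B99}.
\item[(c)] (P\'olya) Distribution functions on $\mathbb{R}^K$ that converge weakly to a continuous distribution function converge uniformly \citep[Lemma 2.11]{vdV}.
\end{enumerate}

\subsection{Proof of Proposition \ref{main}}\label{p:main}

Let $G_j$ be the distribution function of $\xi_{j,j}$, and $\hat G_j$ the empirical distribution function of $\{\xi_{i,j}\}_{i\in\I}$. Let $r$ be the largest of the numbers $\|\bar U_j\|$ and $\|\hat H_{i,j}-H_{i,j}\|$ over $j\le N_1$ and $i\in\{j\}\cup\I$. For each $j$, the vectors $\xi_{i,j}=H_{i,j}^{-1}B_jA_j\boldsymbol{\eta}_i$ are iid, centered and square integrable, so $\E\|\bar U_j\|^2\le\overline h^2\,\E\|\xi_{j,j}\|^2/N_0\to0$. With (i) and the law of large numbers, this gives
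\begin{equation}\label{lln}
r\pto0
\qquad\text{and}\qquad
\hat G_j(c)\pto G_j(c)\quad\text{for all } j\le N_1,\ c\in\mathbb{Q}^K.
\end{equation}
By (a), it suffices to prove $\sup|\hat F-F|\to0$ along any subsequence, and at any sample point, for which all the limits in \eqref{lln} hold as limits of numbers. Fix such a subsequence and sample point. From now on, only the indices $i_1,\ldots,i_{N_1}$ are random.

Take $j\le N_1$ and write $i=i_j$. The vector $\xi_{i,j}$ has distribution function $\hat G_j$. It converges in distribution to $G_j$, since monotonicity extends \eqref{lln} from $\mathbb{Q}^K$ to all continuity points of $G_j$. By (ii), $\|\hat H_{i,j}x\|\ge(\underline h-r)\|x\|$ for all $x$. So, once $r<\underline h$, the matrix $\hat H_{i,j}$ is invertible and
\begin{equation}\label{key}
\|\widetilde W_i(j)-\xi_{i,j}\|
=\big\|\hat H_{i,j}^{-1}\big[(H_{i,j}-\hat H_{i,j})\xi_{i,j}-\bar U_j\big]\big\|
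\le\frac{r}{\underline h-r}\,\big(1+\|\xi_{i,j}\|\big).
\end{equation}
The right side is a null sequence times a tight variable, so it tends to zero in probability. Since $\hat H_{j,j}\to H_{j,j}$, Slutsky's lemma shows that $\hat H_{j,j}\widetilde W_{i_j}(j)$ converges in distribution to the image of $G_j$ under $H_{j,j}$, which is the law of $U_{j,j}$.

These $N_1$ vectors are independent, because the $j$th is a function of $i_j$ alone. By (b), their sum $\hat e$ converges in distribution to the convolution of the laws of the $U_{j,j}$, which is $F$ by Assumption \ref{a1}. The distribution function of $\hat e$ is $\hat F$, so (c) gives $\sup|\hat F-F|\to0$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{p:cor}

Take any sequence along which $N_0,B\to\infty$, and let $\hat F_B$ be the empirical distribution function of $\hat e_1,\ldots,\hat e_B$. Given the sample, $\hat F_B(c)$ has mean $\hat F(c)$ and variance at most $1/B$. Hence $\hat F_B(c)\pto F(c)$ for all $c\in\mathbb{Q}^K$. By (a), every subsequence has a further subsequence along which
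\begin{equation}\label{weak}
\hat F_B\to F\quad\text{weakly, almost surely.}
\end{equation}

\emph{Coverage.} Let $\Gamma$ be the distribution function of $\max_s|e_s|/\iota_s$. It is continuous because the $e_s$ are atomless. Let $\hat\Gamma$ be the empirical distribution function of $\max_s|\hat e_{b,s}|/\hat\iota_s$, $b\le B$. At a sample point where $\hat F_B\to F$ weakly and all $\hat\iota_s\to\iota_s$, Slutsky's lemma, continuous mapping and (c) give $\sup|\hat\Gamma-\Gamma|\to0$. Since $\hat\Gamma(\hat q-)\le1-\tau\le\hat\Gamma(\hat q)$, it follows from \eqref{weak} and (a) that $\Gamma(\hat q)\pto1-\tau$.

Put $M=\max_s|\est_s-\target_s|/\hat\iota_s$, so that $\target\in\mathcal C$ exactly when $M\le\hat q$. By \eqref{error} and \eqref{lln}, $\Gamma(M)\pto\Gamma(\max_s|e_s|/\iota_s)$, which is uniform on $[0,1]$. Both outer terms in
\[
\mathbb{P}[\Gamma(M)<\Gamma(\hat q)]\le\mathbb{P}[M\le\hat q]\le\mathbb{P}[\Gamma(M)\le\Gamma(\hat q)]
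\]
therefore tend to $1-\tau$.

\emph{Variance.} Let $f(x)$ be $x_s$ or $x_s^2$, and let $f_L$ be $f$ clipped to $[-L,L]$, where $L\ge1$. By \eqref{weak} and (a), $\int f_L\,d\hat F_B\pto\int f_L\,dF$. On the event $\{r\le\underline h/2\}$, inequality \eqref{key} gives
\[
\|\hat e\|\le R:=2\overline h\sum_{j=1}^{N_1}\big(1+2\|\xi_{i_j,j}\|\big).
\]
Unconditionally, $\xi_{i_j,j}$ has the fixed square-integrable law $G_j$, so $R^2$ is uniformly integrable over $N_0$. Since $|f(x)-f_L(x)|\le\|x\|^2\mathbf{1}\{\|x\|^2>L\}$,
\[
\E\Big[\mathbf{1}\{r\le\underline h/2\}\int|f-f_L|\,d\hat F_B\Big]
\le\E\big[R^2\mathbf{1}\{R^2>L\}\big],
\]
which tends to zero as $L\to\infty$, uniformly in $N_0$ and $B$. Also, $\mathbb{P}[r\le\underline h/2]\to1$, and $\int f_L\,dF\to\int f\,dF$ as $L\to\infty$. Markov's inequality now yields $\int f\,d\hat F_B\pto\int f\,dF$ for both choices of $f$. Thus $\hat\sigma_s^2\pto\mathbb{V}[e_s]$, which is positive because $e_s$ is atomless. \qed

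\end{document}
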